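# Eliciting Demand Schedules for Decision Making: If Some Orders Clear at the Pooled Belief, Every Equilibrium Does

Claude

*Autonomous unpublished manuscript*

A decision maker who consults several experts wants to know what they would believe about each action if they pooled their information. When that information is dependent, the general guarantees for markets with strategic traders hold only after infinitely many trades. We give a two-round decision market for risk-neutral experts whose common prior is unknown to the decision maker. Each expert submits a sealed demand schedule, sees the other schedules, and makes one prediction. As in every strictly proper decision market, each action is taken with positive probability.

We prove that if some profile of permitted schedules clears at the pooled belief, then a Nash equilibrium exists and *every* Nash equilibrium clears there. For any other prior, equilibrium error is bounded by the misfit of the best profile. With large enough limits on order size and slope, exact aggregation covers all log-additive priors with bounded evidence. These allow arbitrary dependence among signals and among the outcomes of different actions. On such priors, polynomial stakes make every approximate Nash equilibrium accurate. Alternating market scoring rules with smooth, positively curved scores and nonincreasing liquidity need exponential stakes.

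Key Words and Phrases: Decision markets, information aggregation, call markets, scoring rules, full implementation

## 1. INTRODUCTION

Suppose a grocery chain must choose between launching a new product and keeping an old one. One analyst knows how the new product sold in a pilot store. Another knows only how a second store compared with the first. Asked for a prediction, the second analyst has nothing to offer, yet the right decision may turn on what this analyst knows. Accurate answers from both would not give the chain the prediction they could make together.

Chen et al. [2014] showed how to pay for accurate predictions when those predictions determine which action is taken. They identified aggregation as the ultimate question, and left it open when signals about one action are informative about another. This case has a difficulty of its own. Combining such signals requires knowing how the outcomes of different actions are related, and two such outcomes are never observed together.

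In this article we give a market that combines such signals in two rounds. We assume risk-neutral experts who share a prior and care only about their payments. We also retain the requirement that each action have some small chance of being taken. Section 2 reviews the setting, and Section 3 defines the market. Experts first submit sealed demand schedules, which determine a price for each action and outcome. The schedules are then published, and each expert makes a prediction that is scored by a rule built from its own schedule.

Section 4 proves our main theorem. Call a prior *clearable* if fully cooperative experts could choose permitted schedules, each using only its own signal, that clear at the pooled belief. This is plainly necessary for the price to be right. We show that it is sufficient for the price to be exactly right in every Nash equilibrium, pure or mixed. Strategic behavior therefore causes no loss of accuracy on these priors, even with only two experts. The theorem also bounds the error for every other prior and for approximate equilibria.

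Section 5 shows that log-additive priors with bounded evidence are clearable when the limits on schedules are large enough. These priors include independent noisy readings of arbitrarily correlated outcomes, with arbitrary overlap in what the experts have read. For a general prior, the error is controlled by its Kullback–Leibler divergence from this class, plus a term that vanishes as the limits grow. No finite mechanism improves the coefficient on the divergence by more than a factor of four.

Section 5 also returns to the sequential markets of Chen et al. They too aggregate finite log-additive priors, in the limit. With a smooth, positively curved score and any nonincreasing liquidity schedule, however, two alternating traders need exponentially large stakes before all approximate Nash equilibria are accurate.

*Related Work.* Decision markets originate with Hanson [1999], and Othman and Sandholm [2010] exposed their incentive problem. Several later papers seek to avoid randomizing, through recommendations [Oesterheld and Conitzer 2020], proxies [Wang and Pfeiffer 2023], or competing predictors [Hudson 2025]. Our subject is aggregation.

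The closest result is due to Ostrovsky [2012] and was extended to several securities by Chen et al. [2012]. For *separable* securities, prices converge to the pooled belief in every equilibrium of an infinitely long market. We assume a condition that implies separability, and in return obtain exactness in two rounds, equilibrium existence, and quantitative bounds. Analyses of finite markets rely on conditions such as independent or substitutable signals [Chen et al. 2010; Chen and Waggoner 2016].

Aaronson [2005], Frongillo et al. [2023], Kong and Schoenebeck [2023], and Collina et al. [2025] give rates for agreement or accuracy when the parties follow a prescribed protocol. Frongillo et al. ask when strategic traders would do so. In one-shot financial markets, price impact leads traders to shade their orders, and efficiency results concern large markets [Kyle 1989; Lambert et al. 2018]. Luo et al. [2026] use a one-shot wagering mechanism to elicit weights for pooling predictions.

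Several of our ingredients are known. Orders are priced with a convex cost function [Abernethy et al. 2013] and Groves [1973] payments. Chambers and Lambert [2021] elicit an expert's beliefs about its future beliefs by letting it choose how it will later be scored. Our misfit is a form of Fenchel–Young loss [Blondel et al. 2020]. When all schedules are linear, the game is a concave team problem, and the exact form of our theorem follows from Radner's [1962] argument. With nonlinear schedules, each expert is paid at a different belief, which depends on what the others choose to reveal. Handling this is our main step. It has a nonstrategic relative in learning with an unknown link function [Kalai and Sastry 2009; Gopalan et al. 2023].

## 2. DECISION MARKETS WITH DEPENDENT INFORMATION

We begin with notation and the scoring rules on which we build.

There is a set $\mathcal A$ of $K\ge2$ actions and a set $\Omega$ of $m$ outcomes. The random vector $Z\in\Omega^{\mathcal A}$ lists the outcome each action would produce. Only the coordinate of the action taken is observed. Each of $n$ experts has a private signal $X_i$ in a standard Borel space. The experts know the joint law $\mu$ of $X=(X_1,\dots,X_n)$ and $Z$. The decision maker does not.

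An *action-outcome matrix* has one probability distribution over $\Omega$ for each action, and $\mathcal P$ is the set of these matrices. We write $P:P'$ for the Frobenius inner product and $\|P\|$ for its norm. The set $\mathcal P$ has diameter at most $\sqrt{2K}$, and its elements lie within $\sqrt K$ of both the origin and the uniform matrix. Derivatives of functions on $\mathcal P$ are taken within its affine hull. The decision maker wants to learn the matrix

$$Q(a,\omega)=\Pr[Z_a=\omega\mid X]. \qquad\text{(pooled belief)}$$

THEOREM 2.1 (CHEN ET AL. [2014], FROM THEOREM 4.2). *Let $G$ be strictly convex on $\mathcal P$, with a subgradient $\nabla G(P)$ at each point. Let the action $a$ be drawn from a distribution $d$ with full support, and score a prediction $P$ by*

$$S_G(d,a,P,\omega)=G(P)-\nabla G(P):P+\frac{\nabla G(P)(a,\omega)}{d(a)}.$$

*Under a belief $Q$, the expected score is*

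$$s_G(P,Q)=G(P)+\nabla G(P):(Q-P).$$

*It does not depend on $d$, and it is at most $G(Q)$, with equality exactly when $P=Q$.*

In a *sequential decision market*, experts take turns replacing a public prediction and are paid the resulting change in score.

To see what can go wrong, suppose the chain's old product succeeds with probability $7/10$, independently of everything else. The new one has prior success probability $1/2$. Given its outcome, two pilot results $b_1,b_2\in\{-1,1\}$ independently point the right way with probability $2/3$. Expert 1 sees $b_1$, and expert 2 sees $b_2-b_1$.

| $b_1$ | $b_2-b_1$ | Expert 1's belief | Expert 2's belief | Pooled belief |
|---|---|---|---|---|
| $1$ | $0$ | $2/3$ | $1/2$ | $4/5$ |
| $1$ | $-2$ | $2/3$ | $1/2$ | $1/2$ |
| $-1$ | $2$ | $1/3$ | $1/2$ | $1/2$ |
| $-1$ | $0$ | $1/3$ | $1/2$ | $1/5$ |

Fig. 1. Beliefs that the new product will succeed. Launching is best in the first row, although neither expert thinks so alone.

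If expert 2 predicts honestly and expert 1 follows, the market never favors launching. One more trade would fix this example, but with more stores the number of trades needed grows without bound.

Notice, though, that the pooled belief is $0.5+0.3X_1+0.15X_2$. The experts could produce it at once by submitting orders to be added together. Expert 2 would then be trading on a signal that says nothing by itself. The next section defines a market in which it does so in every equilibrium.

## 3. ELICITING DEMAND SCHEDULES

We describe in turn how orders determine the decision, how they are paid, and what incentives result.

### 3.1. Orders and Decision Making

Fix a slope limit $B\ge2$ and a size limit $L\ge1$.

*Definition 3.1 (Schedule).* A *schedule* is a concave, continuously differentiable function $U:\mathcal P\to\mathbb R$ whose gradient is $B$-Lipschitz and has norm at most $L$. We normalize schedules to vanish at the uniform matrix and omit the normalizing constants from formulas. The set of schedules is $\mathcal U_{B,L}$.

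Intuitively, $\nabla U(P)$ is the bundle of securities demanded at prices $P$, and concavity says that demand slopes downward. A linear schedule is a *market order*. The set $\mathcal U_{B,L}$ is compact in the $C^1$ norm by the Arzelà–Ascoli theorem. The decision maker announces a closed convex set $\mathcal U\subseteq\mathcal U_{B,L}$ of permitted schedules, with $0\in\mathcal U$.

Given schedules $U_1,\dots,U_n$, define

$$F(V)=\sum_i U_i(V)-\tfrac12\|V\|^2,\qquad P=\arg\max_{V\in\mathcal P}F(V). \qquad\text{(clearing price)}$$

The quadratic term represents the decision maker's own supply. Because $F$ is 1-strongly concave,

$$F(V)\le F(P)-\tfrac12\|V-P\|^2\qquad\text{for all }V\in\mathcal P. \tag{1}$$

We let $F_{-i}=F-U_i$ and write $P_{-i}$ for its maximizer.

*Definition 3.2 (Call Decision Market).* The *call decision market* proceeds as follows.

1. The experts simultaneously submit schedules $U_i\in\mathcal U$. Each may attach a comment, which does not enter any payment. The *book* of schedules and comments is published.
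2. The experts simultaneously submit predictions $P_i\in\mathcal P$.

The decision maker then draws an action from a distribution $d=R(P)$, where $R$ is any decision rule with full support.

### 3.2. Scoring Orders

Set

$$G_0(V)=B\|V\|^2,\qquad G_i=G_0+U_i.$$

The slope limit makes $G_i$ strictly convex. When action $a$ produces outcome $\omega$, expert $i$ receives

$$S_{G_i}(d,a,P_i,\omega)-S_{G_0}(d,a,P_{-i},\omega)-\big(\max F-\max F_{-i}\big). \qquad\text{(net score)}$$

The first term scores the expert's prediction with the rule its schedule selected. The second subtracts the score of the price that would have prevailed without the expert. The third is the Groves charge for its schedule.

An expert who submits $0$ and predicts $P_{-i}$ receives exactly zero. Conditional on all signals and reports, an expected net score has absolute value at most

$$W=2BK+4L\sqrt K.$$

We call $W$ the *stakes*. If every action has probability at least $\varepsilon/K$, realized payments are $O(KW/\varepsilon)$.

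### 3.3. Incentives and Clearability

Experts may randomize, independently of each other and of $(X,Z)$. A *$\delta$-equilibrium* is a strategy profile in which no expert can raise its ex ante expected net score by more than $\delta$, even by changing its behavior in both rounds. Nash equilibrium is the case $\delta=0$.

Fix a strategy profile. Let $Q_i$ be the conditional expectation of $Q$ given $X_i$ and the *other* experts' entries in the book. Conditioning further on expert $i$'s own randomization changes nothing, so $Q_i$ is its belief in round 2. Since the orders were sealed, $Q_i$ does not depend on expert $i$'s strategy.

LEMMA 3.3. *Expert $i$'s expected net score is at most*

$$c_i+\mathbb E\big[U_i(Q_i)-\max F\big], \tag{2}$$

*where $c_i$ does not depend on its strategy. Equality holds exactly when $P_i=Q_i$ almost surely.*

PROOF. By Theorem 2.1 and the linearity of $s_G$ in the belief, the expected net score is

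$$\mathbb E\big[s_{G_i}(P_i,Q_i)-s_{G_0}(P_{-i},Q_i)-\max F+\max F_{-i}\big].$$

The first term is at most $G_0(Q_i)+U_i(Q_i)$, with equality exactly when $P_i=Q_i$. Take $c_i=\mathbb E[G_0(Q_i)-s_{G_0}(P_{-i},Q_i)+\max F_{-i}]$. □

This explains the second round. An expert's optimal expected score is always convex in its belief, whereas we want to pay the concave function $U_i$. We pay $G_0+U_i$ instead, and the expert has no way to influence the added term.

*Definition 3.4 (Misfit and Clearability).* A *benchmark* $U^*$ assigns each expert a schedule $U_i^*\in\mathcal U$ as a measurable function of $X_i$. With $F^*=\sum_iU_i^*-\frac12\|\cdot\|^2$, its *misfit* is

$$\operatorname{mis}(U^*)=\mathbb E\big[\max F^*-F^*(Q)\big].$$

The prior is *clearable* with $\mathcal U$ if some benchmark has misfit zero, that is, clears at $Q$ almost surely.

Clearability does not mention incentives. It says only that the permitted orders can express the right answer.

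## 4. AGGREGATION IN EVERY EQUILIBRIUM

In this section we show that every equilibrium is as accurate as the best benchmark's misfit allows. We then turn to existence.

### 4.1. Accuracy of Equilibrium Prices

THEOREM 4.1 (EQUILIBRIUM AGGREGATION). *For every prior, every $\delta\in[0,1]$, and every $\delta$-equilibrium of the call decision market,*

$$\mathbb E\|P-Q\|^2\le 2\inf_{U^*}\operatorname{mis}(U^*)+6nL\sqrt\delta .$$

*In particular, if the prior is clearable, then $P=P_1=\dots=P_n=Q$ almost surely in every Nash equilibrium.*

Fix a strategy profile and a benchmark. Put $D_i=U_i^*-U_i$ and

$$\Gamma_i=\mathbb E\big[D_i(Q_i)-D_i(P)\big].$$

This is what expert $i$ would gain by adopting its benchmark schedule if doing so did not move the price. The first lemma says that, in equilibrium, experts behave like price takers.

LEMMA 4.2. *In a $\delta$-equilibrium with $\delta\le1$, we have $\Gamma_i\le 2L\sqrt{2\delta}$.*

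PROOF. For $t\in(0,1]$, let expert $i$ draw $U_i$ as before, submit $U_i+tD_i$, and predict $Q_i$. This schedule is permitted because $\mathcal U$ is convex. The function $D_i$ is $2L$-Lipschitz, so (1) gives, for all $V$,

$$
\begin{aligned}
F(V)+tD_i(V)&\le F(P)+tD_i(P)+2Lt\|V-P\|-\tfrac12\|V-P\|^2\\
&\le F(P)+tD_i(P)+2L^2t^2.
\end{aligned}
$$

By Lemma 3.3, the deviation gains at least $t\Gamma_i-2L^2t^2$. Hence $\Gamma_i\le\delta/t+2L^2t$. Take $t=\sqrt{\delta/2}/L$ if $\delta>0$, and let $t\to0$ otherwise. □

The second lemma says that an inaccurate price always leaves some price taker a gain. It does not assume equilibrium.

LEMMA 4.3. *For every strategy profile and every benchmark,*

$$\tfrac12\,\mathbb E\|P-Q\|^2\le\mathbb E\big[F^*(P)-F^*(Q)\big]+\sum_i\Gamma_i .$$

PROOF. Let $\bar Q$ be the conditional expectation of $Q$ given the book. The belief $Q_i$ is less informed than $Q$ and more informed than $\bar Q$. We apply Jensen's inequality once for each comparison.

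The function $U_i^*$ is concave and determined by $X_i$, and $Q_i$ is a conditional expectation of $Q$ given information that includes $X_i$. Therefore

$$\mathbb E\,U_i^*(Q_i)\ge\mathbb E\,U_i^*(Q).$$

The function $U_i$ is concave and determined by the book, and $\bar Q$ is the conditional expectation of $Q_i$ given the book. Therefore

$$\mathbb E\,U_i(Q_i)\le\mathbb E\,U_i(\bar Q).$$

The right-hand sides now involve beliefs that are the same for all experts, so we can sum over $i$:

$$
\begin{aligned}
\sum_i\Gamma_i&\ge\mathbb E\sum_i\big[U_i^*(Q)-U_i^*(P)+U_i(P)-U_i(\bar Q)\big]\\
&=\mathbb E\big[F^*(Q)-F^*(P)\big]+\mathbb E\big[F(P)-F(\bar Q)\big]+\tfrac12\mathbb E\big[\|Q\|^2-\|\bar Q\|^2\big].
\end{aligned}
$$

By (1), the middle term is at least $\frac12\mathbb E\|P-\bar Q\|^2$. The last term equals $\frac12\mathbb E\|Q-\bar Q\|^2$. Since $P$ is determined by the book, these two quantities sum to $\frac12\mathbb E\|P-Q\|^2$. □

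PROOF OF THEOREM 4.1. Combine the lemmas, using $F^*(P)\le\max F^*$ and $4\sqrt2<6$. If the prior is clearable and $\delta=0$, we obtain $P=Q$. Every expert can then compute $Q$ from the book, so $Q_i=Q$, and Lemma 3.3 forces $P_i=Q$. □

The same bounds hold if experts first receive correlated private messages that say nothing about $Z$ beyond $X$. Such messages can be counted as part of the signals, which leaves $Q$ unchanged and every benchmark available.

To translate accuracy into decisions, suppose the decision maker has utilities $u(a,\omega)\in[0,1]$. Let it take the best action under $P$ with probability $1-\varepsilon$ and a uniformly random action otherwise. Its *regret* is its expected utility loss relative to always taking the best action under $Q$.

COROLLARY 4.4. *For every prior, the following hold.*

*(a) Regret is at most $\varepsilon+\sqrt{(m/2)\,\mathbb E\|P-Q\|^2}$.*

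*(b) Suppose $\mathcal U$ contains all market orders of size at most $L$. Then in every Nash equilibrium,*

$$\mathbb E\|P-Q\|^2\le\mathbb E\Big\|\sum_i g_i(X_i)-Q\Big\|^2$$

*for all measurable matrix-valued functions $g_i$ with $\|g_i\|\le L$.*

PROOF. (a) Each row of $P-Q$ sums to zero. Centering the utilities at $1/2$ shows that the expected utilities of action $a$ under $P$ and $Q$ differ by at most $\frac{\sqrt m}{2}\|P(a)-Q(a)\|$. If the best actions under the two matrices differ, the loss is at most the sum of this bound over those two rows. That sum is at most $\sqrt{m/2}\,\|P-Q\|$. Take expectations and add $\varepsilon$.

(b) Use the benchmark $U_i^*(V)=g_i(X_i):V$. Then

$$F^*(P)-F^*(Q)=\Big(\sum_i g_i-Q\Big):(P-Q)-\tfrac12\|P-Q\|^2.$$

Lemmas 4.2 and 4.3 give $\mathbb E\|P-Q\|^2\le\mathbb E[(\sum_i g_i-Q):(P-Q)]$. Apply the Cauchy–Schwarz inequality. □

In the setting of (b) with $L\ge\sqrt K$, the equilibrium price is thus at least as accurate as the best expert and the best weighted average of experts, whatever the prior.

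### 4.2. Existence and Credit

PROPOSITION 4.5 (EXISTENCE). *The call decision market has a pure Nash equilibrium if the prior is clearable, or if the signal spaces are finite.*

PROOF. In the first case, let $U^*$ have misfit zero. In the second, let $U^*$ minimize misfit, which is possible by compactness, and have each expert write its signal in its comment. The experts submit $U^*$ and predict truthfully.

In both cases $Q$ is determined by $X_i$ and the others' entries, so $Q_i=Q$. Expression (2) for an alternative strategy $U_i'$ then equals $-\operatorname{mis}(U_i',U^*_{-i})$ plus a constant. No deviation improves on $U_i^*$. □

In any Nash equilibrium under a clearable prior, expert $i$'s expected net score given the signals and orders is

$$B\|Q-P_{-i}\|^2+F_{-i}(P_{-i})-F_{-i}(Q).$$

This is positive when its order changes the price and zero otherwise.

## 5. DEPENDENT SIGNALS AND DEPENDENT OUTCOMES

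We now ask which priors are clearable, and then compare the call market with sequential markets.

### 5.1. A Model of Dependent Evidence

As a first example, give each action's unknown outcome distribution an independent Dirichlet prior, with parameters forming a matrix $\alpha\in\mathcal P$. Expert $i$ has its own sample of $N_{ia}$ outcomes of action $a$, with counts $c_i(a,\omega)$. The sample sizes are private, bounded, and independent of the unknown distributions. The schedules

$$U_i^*(V)=(c_i+\alpha/n):V-\tfrac12\sum_aN_{ia}\|V(a)\|^2$$

clear at the matrix with rows $(\alpha(a)+\sum_ic_i(a))/(1+\sum_iN_{ia})$, which is $Q$. Orders consisting of $K(m+1)$ numbers therefore suffice. Frongillo et al. [2015], who score experts separately, use two independent outcomes to aggregate Dirichlet beliefs. Here one outcome of one action is enough.

Our main class of priors lets evidence about one action bear on the others. For $z\in\Omega^{\mathcal A}$, let $e(z)\in\mathcal P$ be the matrix whose row $a$ puts probability one on $z_a$.

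*Definition 5.1 (Log-Additive Prior).* A *log-additive model with evidence bound $H$* is a conditional distribution

$$\nu(z\mid x)\ \propto\ f(z)\exp\Big(\sum_i h_i(x_i):e(z)\Big),$$

where $f$ is any probability distribution on $\Omega^{\mathcal A}$ and the $h_i$ are measurable matrix-valued functions with $\|h_i\|\le H$. A prior is *log-additive* if its conditional law of $Z$ given $X$ is such a model.

Neither $f$ nor the joint law of the signals is restricted. For example, let $Z$ have any distribution, and take finitely many readings. Each reading depends on one coordinate of $Z$, has independent noise, and has bounded likelihood ratios. Give each expert any fixed subset of the readings. Bayes' rule shows that this prior is log-additive, once each shared reading is assigned to one of its holders.

The class also contains every finite, strictly positive pairwise Markov random field in which each variable is either an outcome or is seen by some expert.

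### 5.2. Aggregating Log-Additive Evidence

For a prior $\mu$ and a model $\nu$, write $\mathrm{KL}(\mu,\nu)=\mathbb E\,D_{\mathrm{KL}}\big(\mu(\cdot\mid X)\,\|\,\nu(\cdot\mid X)\big)$, measured in nats.

THEOREM 5.2 (LOG-ADDITIVE AGGREGATION). *Let $H>0$, and let $\mathcal U=\mathcal U_{B,L}$ with $L\ge KH+2B\sqrt K$.*

*(a) A log-additive prior with evidence bound $H$ is clearable once $B$ exceeds a threshold depending only on $f$, $n$, and $H$. A Nash equilibrium then exists, and every Nash equilibrium has $P=Q$ almost surely.*

*(b) For every $B\ge2$, every prior $\mu$, and every log-additive model $\nu$ with evidence bound $H$, every $\delta$-equilibrium with $\delta\le1$ satisfies*

$$\mathbb E\|P-Q\|^2\le 2K\,\mathrm{KL}(\mu,\nu)+\frac{nK^2H^2}{B}+6nL\sqrt\delta .$$

The proof is in Appendix A.1. In the benchmark it constructs, the linear part of a schedule carries the expert's evidence, and the curvature carries $f$. The market thus accounts for dependence among outcomes that it never sees together.

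The threshold in (a) can be large. Part (b) has no such threshold, and for log-additive priors it is uniform over $f$ and over the distribution and dimension of the signals.

The divergence term cannot be removed. This follows from a noisy version of the familiar parity example [Geanakoplos and Polemarchakis 1982].

PROPOSITION 5.3. *For every $K$ and every $\gamma\in(0,1]$, there are a two-expert prior $\mu$ and a log-additive model $\nu$ with $\mathrm{KL}(\mu,\nu)\le\gamma^2$ and the following property. Every finite mechanism that produces a forecast $P$ before any outcome is seen has a Nash equilibrium with $\mathbb E\|P-Q\|^2\ge K\gamma^2/2$.*

PROOF. Let $X_1,X_2$ be independent uniform signs, and let $\theta$ be a sign with $\mathbb E[\theta\mid X]=\gamma X_1X_2$. One action has outcome $\theta$, and the rest have outcome $-\theta$. Let $\nu$ be the marginal law of $Z$, with every $h_i=0$. The $\chi^2$ divergence is $\gamma^2$, which bounds $\mathrm{KL}(\mu,\nu)$.

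Take a Nash equilibrium of the mechanism played without signals, and have both experts follow it. Each $X_i$ is independent of $Z$ and of the other expert's randomization, so using it brings no gain. In this equilibrium $P$ is independent of $Q$. Its mean squared error is therefore at least $\mathbb E\|Q-\mathbb EQ\|^2=K\gamma^2/2$. □

### 5.3. Sequential Decision Markets

Suppose there are finitely many signal profiles, and regard $Q$ as a function on those of positive probability. Call it *separable* if the following holds for every distribution on these profiles: whenever $\mathbb E[Q\mid X_i]$ equals the same constant $V$ for all $i$, we have $Q=V$ almost surely.

Chen et al. [2012, Theorem 1], extending Ostrovsky [2012], consider a strictly proper market scoring rule with infinitely many rounds of cyclic trading. They show that if its vector of securities is separable, prices converge in probability to the pooled expectation in every perfect Bayesian equilibrium. By Theorem 2.1, a sequential decision market has the expected payoffs of such a market with security vector $Q$.

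COROLLARY 5.4. *For a clearable prior with finite signal spaces, the predictions in an infinite sequential decision market converge in probability to $Q$ in every perfect Bayesian equilibrium. This includes all log-additive priors with finite signal spaces.*

PROOF. Let $U^*$ have misfit zero, and suppose $\mathbb E[Q\mid X_i]=V$ for all $i$ under some distribution on the profiles. Jensen's inequality, applied to each term of $F^*$, gives $\mathbb EF^*(Q)\le\mathbb EF^*(V)$. By (1), $F^*(Q)\ge F^*(V)+\frac12\|Q-V\|^2$. Hence $Q=V$ almost surely, and $Q$ is separable. The last claim follows from Theorem 5.2(a). □

This answers the question of Chen et al. [2014] for finite log-additive priors. The finite versions of their markets behave very differently.

Consider two actions, two outcomes, and two experts who alternate for $T$ trades, starting from the uniform matrix. The score change from trade $t$ is multiplied by a weight $w_t$, where $1\ge w_1\ge\dots\ge w_T\ge0$. This covers constant liquidity as well as discounting. Call $G$ *regular* if $s_G$ takes values in $[0,1]$ and $G$ has a continuous, positive definite Hessian on the relative interior of $\mathcal P$. The quadratic rule, suitably normalized, is regular.

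THEOREM 5.5 (EXPONENTIAL SEPARATION). *There is an absolute constant $c_0>0$, and for each regular $G$ a constant $\kappa>0$, such that the following hold for all sufficiently large integers $J$. Both parts concern log-additive priors with two experts, two actions, two outcomes, and evidence bound $6J^3$.*

*(a) For every $T$ and all weights as above, some such prior gives the sequential market a $2^{-\kappa J}$-equilibrium in which every way of choosing an action from the trading history has regret at least $1/10$.*

*(b) A call decision market with stakes scaled to one has regret at most $1/50$ in every $c_0J^{-18}$-equilibrium, for every such prior.*

The proof is in Appendix A.2. If experts disregard gains below some fixed amount, the theorem says that the sequential market needs stakes exponential in $J$, while the call market needs only polynomial stakes. The equilibrium in (a) is supported by a threat to stop trading. We do not claim that it is sequentially rational.

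## 6. CONCLUSION

For risk-neutral experts with a common prior, the call decision market aggregates information in every equilibrium exactly when its permitted orders can express the pooled belief. The designer's task is thereby reduced to choosing a sufficiently expressive set of orders. Three limitations suggest further work.

*Compact Orders.* The schedules in Theorem 5.2 can be as hard to describe as the distribution $f$. Theorem 4.1 applies to any closed convex family containing zero, so it would be useful to find small families with low misfit on natural priors.

*Beyond Clearability.* Clearability implies separability, and we have not shown a converse. We leave open whether a comparably simple market aggregates every separable pooled belief exactly.

*Subsidy and Collusion.* Our bound on the total subsidy grows with the number of experts. As with other Groves mechanisms, colluding experts can raise their payments, here by submitting offsetting orders. It remains open whether the same accuracy is possible without these costs.

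## APPENDIXES

### A.1. Proof of Theorem 5.2

Write $h=\sum_ih_i(X_i)$. On the space of all $K\times m$ matrices, define

$$\psi(y)=\log\sum_zf(z)\exp\big(y:e(z)\big).$$

Its Hessian is the covariance of $e(z)$ under the distribution proportional to $f(z)\exp(y:e(z))$. For any matrix $v$, the values of $v:e(z)$ lie in an interval of length $\sqrt{2K}\|v\|$, so their variance is at most $K\|v\|^2/2$. Thus $\nabla\psi$ is $(K/2)$-Lipschitz.

*A benchmark.* Suppose a differentiable function $\tilde\psi\ge\psi$ has the following properties:

- its gradient is $K$-Lipschitz;
- it is $\beta$-strongly convex, where $B\ge K/(n\beta)$;
- $\nabla\tilde\psi(0)=\nabla\psi(0)$.

Let $\Phi$ be its convex conjugate. By the standard duality between smoothness and strong convexity, $\Phi$ is $(1/K)$-strongly convex and has a $(1/\beta)$-Lipschitz gradient. Define

$$U_i^*(V)=K\,h_i(X_i):V-\frac1n\Big(K\Phi(V)-\tfrac12\|V\|^2\Big).$$

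The function in parentheses is convex with a $(K/\beta)$-Lipschitz gradient. So $U_i^*$ is concave and meets the slope limit.

The gradient of $\Phi$ vanishes at $\nabla\psi(0)\in\mathcal P$, so $\|\nabla\Phi\|\le\sqrt{2K}/\beta$ on $\mathcal P$. Since $B\ge2$,

$$\|\nabla U_i^*\|\le KH+B\sqrt{2K}+\sqrt K\le L.$$

Hence $U^*$ is a benchmark.

Up to a constant, $F^*(V)=K(h:V-\Phi(V))$, which is at most $K\tilde\psi(h)$. The inequality $\tilde\psi\ge\psi$ and the Gibbs variational inequality give

$$\Phi(Q)\le\sup_y\big(y:Q-\psi(y)\big)\le D_{\mathrm{KL}}\big(\mu(\cdot\mid X)\,\|\,f\big).$$

Moreover, by the definition of $\nu$,

$$D_{\mathrm{KL}}\big(\mu(\cdot\mid X)\,\|\,\nu(\cdot\mid X)\big)=D_{\mathrm{KL}}\big(\mu(\cdot\mid X)\,\|\,f\big)-h:Q+\psi(h).$$

Combining these facts yields

$$\operatorname{mis}(U^*)\le K\,\mathrm{KL}(\mu,\nu)+K\,\mathbb E\big[\tilde\psi(h)-\psi(h)\big]. \tag{3}$$

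*Part (b).* Take $\beta=K/(nB)\le K/2$ and $\tilde\psi(y)=\psi(y)+\frac\beta2\|y\|^2$. All three properties hold. Since $\|h\|\le nH$, the last term of (3) is at most $nK^2H^2/(2B)$. Apply Theorem 4.1.

*Part (a).* Let $E$ be the span of the differences $e(z)-e(z')$ for $z,z'$ in the support of $f$. Projecting each $h_i$ onto $E$ leaves $\nu$ unchanged and does not increase norms. We may therefore assume that $h$ lies in $C=\{y\in E:\|y\|\le r\}$, where $r=nH$. Take

$$\tilde\psi(y)=\psi(y)+\tfrac K4\operatorname{dist}(y,C)^2.$$

This function has a $K$-Lipschitz gradient, and it agrees with $\psi$ to first order on $C$.

It remains to check strong convexity. Write $y=y_E+y_\perp$, so that

$$\operatorname{dist}(y,C)^2=\|y_\perp\|^2+(\|y_E\|-r)_+^2.$$

Wherever $\|y_E\|\ne r$, the Hessian of $\tilde\psi$ exists and is block diagonal. On $E^\perp$ it is $K/2$ times the identity. On $E$ there are two regions.

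- For $\|y_E\|\le2r$, the Hessian of $\psi$ is positive definite on $E$ and depends continuously on $y_E$ alone. By compactness it is uniformly positive definite.
- For $\|y_E\|\ge2r$, the penalty's Hessian is at least $\frac K2(1-r/\|y_E\|)\ge K/4$ times the identity.

So $\tilde\psi$ is $\beta$-strongly convex for some $\beta>0$ depending only on $f$ and $r$. Once $B\ge K/(n\beta)$, inequality (3) applies and its right side is zero. Theorem 4.1 and Proposition 4.5 finish the proof. □

### A.2. Proof of Theorem 5.5

*Part (b).* Put $H=6J^3$, $B=16\cdot10^4H^2$, $L=2H+2\sqrt2B$, and $\varepsilon=1/100$. Theorem 5.2(b) gives

$$\mathbb E\|P-Q\|^2\le\tfrac12\cdot10^{-4}+12L\sqrt\delta.$$

This is at most $10^{-4}$ for some $\delta=\Theta(J^{-12})$. Corollary 4.4(a) then bounds regret by $1/50$. Dividing all payments by $W=\Theta(J^6)$ gives the claim.

*Part (a): the prior.* A safe action succeeds with probability $1/2$, independently of everything else. A risky action succeeds when a uniform sign $\theta$ equals $1$. Success has utility one and failure has utility zero.

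Let $N=J^2$. Given $\theta$, draw independent signs $b_1,\dots,b_N$ with mean $\theta/J$. Put $b_0=0$ and $y_k=b_k-b_{k-1}$. Expert 1, who trades first, *owns* the odd indices, and expert 2 owns the even ones. The owner of $k$ sees $y_k$.

For each $k$ and each possible value $v$ of $y_k$, also draw an independent uniform *password* $\pi_{k,v}\in\{1,\dots,M\}$. The owner of $k$ sees only $\pi_{k,y_k}$. The other expert sees $\pi_{k,v}$ for every $v$. We choose $M$ below.

Let $\lambda=\operatorname{artanh}(1/J)\le1.1/J$. The pooled posterior of $\theta$ is proportional to

$$\exp\Big(\lambda\theta\sum_kb_k\Big)=\exp\Big(\lambda\theta\sum_k(N-k+1)y_k\Big).$$

Splitting the last sum by owner shows that the prior is log-additive, with evidence bound $\sqrt2\lambda N(N+1)\le6J^3$.

Let $Q^k$ be the belief given $b_1,\dots,b_k$. We use the following fact.

> If $y_1,\dots,y_k$ and their passwords are public, then the owner of $k+1$ has belief $Q^{k+1}$, and the other expert has belief $Q^k$.

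Indeed, the owner of $k+1$ can compute $b_{k+1}$. Each expert's remaining differences involve disjoint pairs of later signs, and the law of such a difference does not depend on $\theta$. The passwords add no information about $\theta$.

For $k\le J/10$, the risky action's success probability under $Q^k$ is

$$p_k=\tfrac12\Big(1+\tanh\Big(\lambda\sum_{j\le k}b_j\Big)\Big)\in[0.445,\,0.555],$$

and $\lambda/4\le|p_k-p_{k-1}|\le\lambda/2$. Let

$$g_k=s_G(Q^k,Q^k)-s_G(Q^{k-1},Q^k).$$

On this range of beliefs, regularity places $g_k$ between two positive constant multiples of $\lambda^2$. Hence there is $c>0$, depending only on $G$, such that $g_j\ge c\,g_k$ for all $1\le j,k\le J/10$ and all realizations.

*The strategies.* Put $\rho=1/(1+c)$, $\kappa=\frac1{80}\log_2(1+c)$, and $\delta=2^{-\kappa J}$. Partition the periods with $w_t>\delta/2$ into *epochs*, according to which interval $(\rho^{j+1},\rho^j]$ contains $w_t$. For large $J$, the number of epochs is at most

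$$1+\frac{1+\kappa J}{\log_2(1+c)}\le \frac J{40}.$$

In an epoch of at most four periods, call every period *active*. In a longer epoch, call the last three or four periods active, choosing so that the number of earlier periods is even. There are at most $J/10$ active periods $t_1<t_2<\cdots$. Since $t_k\equiv k\pmod 2$, period $t_k$ belongs to the owner of $k$.

At $t_k$, the owner reports a matrix close to $Q^k$ that encodes $y_k$ and $\pi_{k,y_k}$. Only finitely many distinct code matrices are needed. We place them so close to $Q^k$ that, under every belief, their expected scores are within $\xi$ of the expected score of $Q^k$.

In every other period, the expert repeats the current prediction. An expert who sees a report that is not of the prescribed form, has an incorrect password, or contradicts its own signal repeats the current prediction forever after.

*Incentives.* It suffices to consider pure deviations. The first unprescribed report escapes detection only if it contains the password for a false value of $y_k$. That password is independent of everything the deviator has seen, so this has probability at most $1/M$. Total expected scores lie in $[-T,T]$. At a cost of $2T/M$, we may therefore suppose that the first deviation is always detected.

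Let it occur at period $t$, after $k$ active periods, when the deviator has belief $V$. The deviator learns nothing further. Let $\sigma_j$ be the expected score under $V$ of the prediction standing after period $j$, and put $w_{T+1}=0$. The other expert's score changes are now zero, so the deviator's remaining expected payoff is

$$\sum_{j\ge t}w_j(\sigma_j-\sigma_{j-1})=\sum_{j\ge t}(w_j-w_{j+1})(\sigma_j-\sigma_{t-1})\le w_t\big(s_G(V,V)-\sigma_{t-1}\big). \tag{4}$$

Following the prescribed strategy would yield at least the expected sum of $w_{t_j}g_j$ over its remaining active periods, less $2T\xi$. There are four cases.

- If $w_t\le\delta/2$, then (4) is at most $\delta/2$. In the remaining cases $t$ lies in an epoch.
- If the deviator does not own $k+1$, then $V=Q^k$, and (4) is at most $\xi$.
- If it owns $k+1$ and $t=t_{k+1}$, then (4) is at most $w_tg_{k+1}+\xi$. The term $w_tg_{k+1}$ appears in the prescribed sum.
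- If it owns $k+1$ and $t<t_{k+1}$, the same bound on (4) holds. Now $t_{k+1}$ and $t_{k+3}$ are both its own periods and lie in the same epoch as $t$. They contribute at least $\rho w_t(1+c)g_{k+1}=w_tg_{k+1}$ to the prescribed sum.

The gain from deviating is thus at most $\delta/2+(2T+1)\xi+2T/M$. For small $\xi$ and large $M$, this is at most $\delta$.

*Regret.* The trading history reveals only the first $J/10$ or fewer signs, together with their passwords. Any action chosen from it succeeds with probability at most $0.555$.

With pooled information, the decision maker could take the risky action exactly when $\sum_kb_k>0$. By the central limit theorem, its success probability converges as $J\to\infty$ to

$$\tfrac12+\tfrac14\Pr\big[\,|\mathcal N(0,1)|\le1\,\big]>0.67.$$

Regret therefore exceeds $1/10$ for large $J$. □
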